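# Negative Curvature Calls for Increasing Step Sizes: Exact Limits of Riemannian Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian versions of AMSGRAD, ADAMNC and ADAGRAD due to Bécigneul and Ganea assign a non-increasing step size to each factor of a product manifold. We show that in negative curvature this monotonicity is itself an obstruction. On the hyperbolic plane without projection, every such method suffers regret $\Omega(T^{2/3})$ against a point at known distance $r$ from the initialization, even if it is tuned to the horizon. With projection onto a ball, we find the exact leading constant that monotone methods must pay. We then compute the minimax regret of deterministic first-order learners on products of manifolds with curvature bounded below. The formula is exact for every horizon and every profile of per-factor gradient bounds. It is of order $\sqrt T$, and Riemannian gradient descent attains it with no momentum, no projection and no bound on the domain. For constant gradient bounds, the optimal step sizes are strictly increasing.

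## 1 Introduction

Bécigneul & Ganea (2019), hereafter BG, extended adaptive optimization to products of Riemannian manifolds by treating each factor as a coordinate. Their regret bounds follow the Euclidean ones, with an additional factor that depends on the curvature and on the diameter of the feasible set.

Their methods inherit a principle from Reddi et al. (2018): the effective step size should never increase. The principle costs nothing in Euclidean space, where a constant step size is exactly minimax optimal once the horizon and the radius are known. We ask how far the bounds of BG can be improved in curved spaces, both with and without this principle.

**Our contributions.** Normalize the curvature lower bound to $-1$, and let
$$\zeta(c)=c\coth c,\qquad \bar\zeta(r)=\frac{2}{r^2}\int_0^r c\,\zeta(c)\,dc .$$
We ***(i)*** determine what monotone step sizes can achieve (Theorem 1), ***(ii)*** find the exact minimax regret and a strategy attaining it (Theorem 2), and ***(iii)*** give an adaptive rule with the optimal constant, whose step size grows with the accumulated squared gradients (Theorem 3). For one factor, unit gradient bounds and comparators within distance $r$ of the initialization, the worst-case regret behaves as follows as $T\to\infty$.

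| Feasible set | Best monotone method | Best first-order learner |
|---|---|---|
| Ball of radius $D\ge r$ | $(1+o(1))\,r\sqrt{\zeta(r+D)\,T}$ | $(1+o(1))\,r\sqrt{\bar\zeta(r)\,T}$ |
| Whole space | $\Theta(r^{4/3}T^{2/3})$ | $(1+o(1))\,r\sqrt{\bar\zeta(r)\,T}$ |

The order $r\sqrt{\zeta(r)T}$ in the last column follows from the recent oracle lower bounds of Wu et al. (2026) and Criscitiello (2026). To our knowledge, the exact value, the increasing schedule and the separation between the two columns are new.

**Scope.** Our lower bounds concern deterministic learners that observe values and gradients of adversarial losses. Theorem 1 holds in dimension two. The lower bound in Theorem 2 uses dimension at least $T$, which is the relevant benchmark for dimension-free guarantees such as those of BG.

## 2 Preliminaries and notations

### 2.1 Differential geometry

Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_n$ be a product of complete connected Riemannian manifolds, each with sectional curvature at least $-1$. A lower bound $\kappa_i<0$ reduces to this case by rescaling the $i$-th metric, which replaces $\zeta(c)$ and $\bar\zeta(c)$ by their values at $c\sqrt{|\kappa_i|}$. We write $\log_x y$ for the initial velocity of any minimizing geodesic $[0,1]\to\mathcal M$ from $x$ to $y$. We write $\mathbb H^d$ for hyperbolic space of curvature $-1$.

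**Comparison of hinges.** In a factor, let $c=d(x,y)$, let $e$ be a unit vector making angle $A$ with $\log_x y$, and let $b\ge0$. Toponogov's theorem (Cheeger & Ebin, 1975, Theorem 2.2) states that
$$\cosh d(\exp_x(be),y)\le\cosh b\cosh c-\sinh b\sinh c\cos A, \tag{1}$$
with equality in $\mathbb H^d$.

**Right triangles.** Suppose that the triangle $x,p,y$ in $\mathbb H^d$ has a right angle at $p$, and that $e$ is the unit vector at $x$ pointing to $p$. Then
$$\cosh d(x,y)=\cosh d(x,p)\cosh d(p,y),\qquad \langle e,\log_x y\rangle=\zeta(d(x,y))\tanh d(x,p). \tag{2}$$

**Squared distances.** For $u\ge0$, put
$$C(u)=\cosh\sqrt u,\qquad S(u)=\frac{\sinh\sqrt u}{\sqrt u}=2C'(u),\qquad Z(u)=\frac{C(u)}{S(u)}=\zeta(\sqrt u).$$
Euler's product for $\sinh$ gives
$$\frac{S'(u)}{S(u)}=\sum_{j\ge1}\frac1{u+j^2\pi^2}\le\frac16,\qquad Z(u)=1+2u\frac{S'(u)}{S(u)}=1+\sum_{j\ge1}\frac{2u}{u+j^2\pi^2}. \tag{3}$$
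Hence $Z$ is concave and $0<Z'\le1/3$. All three functions are smooth across $u=0$.

### 2.2 Riemannian online optimization

In round $t$, a learner plays $x_t\in\mathcal M$. It then observes $f_t(x_t)$ and $g_t=\operatorname{grad}f_t(x_t)$, where $f_t:\mathcal M\to\mathbb R$ is differentiable and geodesically convex. A *first-order learner* is any deterministic rule for choosing $x_t$ from past observations. Its regret against $y$ satisfies
$$R_T(y):=\sum_{t=1}^T\big(f_t(x_t)-f_t(y)\big)\le\sum_{i=1}^n\sum_{t=1}^T\langle-g_t^i,\log_{x_t^i}y^i\rangle. \tag{4}$$
We call the terms on the right *gains* of the adversary. Given a base point $o$ and radii $r_i>0$, the comparator set is $\mathcal B=\{y: d(o^i,y^i)\le r_i\text{ for all }i\}$.

### 2.3 RAMSGRAD, RADAMNC, RADAGRAD

On one factor with feasible set $\mathcal X$, these three algorithms of BG have the form
$$m_t=\beta_t\tau_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=\Pi_{\mathcal X}\big(\exp_{x_t}(-\eta_tm_t)\big),\qquad \tau_t=\varphi_t(m_t). \tag{5}$$
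Here $x_1=o$, $\tau_0=0$, $\Pi_{\mathcal X}$ is the metric projection, and $\varphi_t$ is a linear isometry from the tangent space at $x_t$ to that at $x_{t+1}$. RAMSGRAD uses $\eta_t=\alpha/\sqrt{t\hat v_t}$ with $\hat v_t$ non-decreasing. RADAMNC and RADAGRAD use $\eta_t=\alpha/(\sum_{k\le t}\|g_k\|^2)^{1/2}$.

We call (5) a *monotone method* if $\eta_t\ge0$ is non-increasing from the first nonzero gradient on. Subject to this, $\eta_t$ and $\varphi_t$ may be any deterministic functions of the horizon, the problem parameters and the observations up to and including round $t$. We take $(\beta_t)\subset[0,1)$ to be a fixed summable sequence. This covers $\beta_t=0$ and the geometric schedule in Theorem 2 of BG.

## 3 The cost of monotone step sizes

**Theorem 1 (Limits of monotone methods).** *Let $\mathcal M=\mathbb H^2$ and $0<r\le D\le\infty$, with $r$ finite. Let $\mathcal X$ be the closed ball of radius $D$ about $o$, and fix $y$ with $d(o,y)=r$. For every monotone method and horizon $T$, there are differentiable, geodesically convex, 1-Lipschitz losses such that:*

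1. *if $D<\infty$, then $R_T(y)\ge(1-o(1))\,r\sqrt{\zeta(r+D)\,T}$;*
2. *if $D=\infty$ and $T$ is large enough, then $R_T(y)\ge\frac18r^{4/3}T^{2/3}$.*

*The asymptotics depend only on $r$, $D$ and $(\beta_t)$. Conversely, a constant step size without momentum guarantees, against all points within distance $r$ of $o$, regret at most $r\sqrt{\zeta(r+D)T}$ in the first case and $(\frac34+o(1))r^{4/3}T^{2/3}$ in the second.*

*Proof.* See Appendix A.

**The role of distance.** The adversary leads the learner away from $y$, to some distance $L$, and makes it oscillate sideways. With step size $\eta$, each oscillation round gains about $\eta\zeta(L)/2$. The trip out is costly for the adversary, but if the step size cannot grow, the trip back refunds the cost. In Euclidean space the trip is useless, since $\zeta\equiv1$. In hyperbolic space $\zeta(L)\approx L$, so the adversary goes as far as the domain and the horizon allow.

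The strategy can be run on all factors simultaneously, so the lower bounds add over a product. In particular, no monotone rule can remove the size of the domain from the curvature factor of BG, even when the comparator is close to the initialization.

## 4 Increasing step sizes: exact guarantees

**Assumptions and notations.** For $r>0$ and $G=(G_1,\dots,G_T)$ with positive entries, define
$$V(r;G)=\max_{r=\rho_1\ge\rho_2\ge\dots\ge\rho_{T+1}\ge0}\ \sum_{t=1}^TG_t\,\rho_t\sqrt{1-\frac{\sinh^2\rho_{t+1}}{\sinh^2\rho_t}}, \tag{6}$$
where a term with $\rho_t=0$ is zero. Fix a maximizer, and define step sizes by
$$\cosh s_t=\frac{\cosh\rho_t}{\cosh\rho_{t+1}},\quad s_t\ge0,\qquad\eta_t=\frac{s_t}{G_t}. \tag{7}$$
On a product, each factor has its own $r_i$, $G^i$ and $\eta^i_t$. Rounds in which a factor has gradient bound zero are skipped for that factor. We consider plain Riemannian gradient descent:
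$$x_1=o,\qquad x_{t+1}^i=\exp_{x_t^i}(-\eta_t^ig_t^i). \tag{8}$$

**Theorem 2 (Exact minimax regret).** *Consider losses with $\|(\operatorname{grad}f_t)^i\|\le G_t^i$ everywhere.*

1. *On every product as in Section 2.1, the update (8) with step sizes (7) satisfies*
$$\sup_{y\in\mathcal B}R_T(y)\le\sum_{i=1}^nV(r_i;G^i).$$
2. *If each $\mathcal M_i$ is a hyperbolic space of dimension at least $T$, no first-order learner has a smaller worst-case regret. Moreover, against the adversary of Appendix B, any learner attaining this value plays exactly the iterates (8).*
3. *If $G^i_t$ does not depend on $t$, then $\eta_1^i<\eta_2^i<\dots<\eta_T^i$.*

*Proof.* See Appendix B.

The next result needs only a bound on the total squared gradient of each factor. We describe the rule on one factor, with radius $r$ and budget $Q>0$. Put
$$\Psi(u)=\int_0^uZ,\qquad \bar Z(u,w)=\int_0^1Z\big((1-\tau)u+\tau w\big)\,d\tau,\qquad\lambda=\sqrt{\frac{\Psi(r^2)}{Q}},$$
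and note that $\Psi(r^2)=r^2\bar\zeta(r)$. For $0\le q\le Q$, define $U(q)\ge0$ by $\Psi(U(q))=\lambda^2(Q-q)$. The step size is
$$\eta_t=\frac{\lambda}{\bar Z\big(U(q_{t-1}),U(q_t)\big)},\qquad q_t=\sum_{k\le t}\|g_k\|^2. \tag{9}$$
As the budget is used up, $U$ falls from $r^2$ to $0$, and $\eta_t$ rises within the interval $[\lambda/\zeta(r),\lambda]$.

**Theorem 3 (Optimal adaptive constant).** *If $\sum_t\|g_t^i\|^2\le Q_i$ for each $i$, then (8) with step sizes (9) satisfies, for every $y\in\mathcal M$,*
$$R_T(y)\le\sum_{i=1}^n\left(r_i\sqrt{\bar\zeta(r_i)Q_i}+\frac{\zeta(r_i)}{2\lambda_i}\big(d(o^i,y^i)^2-r_i^2\big)\right). \tag{10}$$
*The resulting bound $\sum_i r_i\sqrt{\bar\zeta(r_i)Q_i}$ on $\mathcal B$ cannot be improved uniformly in $T$ and the dimension. Indeed, with $Q=\sum_tG_t^2$,*
$$\exp\left(-\frac{r^2\bar\zeta(r)\max_tG_t^2}{6Q}\right)\le\frac{V(r;G)}{r\sqrt{\bar\zeta(r)Q}}\le1. \tag{11}$$

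*Proof.* See Appendix C.

**The role of concavity.** Let $u_t=d(x_t,y)^2$. In the usual analysis, $u_t$ enters the regret through
$$\frac{u_t}2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+\frac{\eta_t}{2}Z(u_t)\|g_t\|^2 .$$
With monotone steps, both terms grow with $u_t$, so one has to bound the diameter. With increasing steps, the first term is linear with negative slope and absorbs the concave second term. Lemma 5 is the exact form of this concavity.

**The price of small curvature.** BG ask how quickly regret deteriorates as the curvature $\kappa$ leaves zero. For large $T$, the Euclidean value $r\sqrt T$ is multiplied by
$$\sqrt{\bar\zeta(r\sqrt{|\kappa|})}=1+\frac{|\kappa|r^2}{12}+O(\kappa^2r^4).$$
A monotone method pays $1+\frac23|\kappa|r^2+O(\kappa^2r^4)$ even when it projects onto the smallest admissible ball, $D=r$. This correction is eight times larger. As $r\sqrt{|\kappa|}\to\infty$, the ratio of the two regrets tends to $\sqrt3$.

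**On momentum and projection.** BG suggest that a well-chosen isometry $\varphi$ could improve their bounds. By Theorem 2, no momentum, transport or retraction improves on (8) in the dimension-free worst case.

Our upper bounds use no projection, so they also apply in positive curvature, where projections can expand distances. One may add any projection that does not increase the distance to the comparator. Taking $\mathcal X=\mathcal B$ in a product of hyperbolic spaces, Theorem 2 therefore also gives the minimax value of the constrained regret studied by BG.

**Unknown budgets.** Suppose only that $\|g_t^i\|\le G$. On each factor, run (9) with budgets $2^{j+1}G^2$ for $j=0,1,\dots$, restarting from $o^i$ as soon as less than $G^2$ of the current budget remains. A completed epoch $j$ uses at least $2^jG^2$, so the last budget is at most $2(G^2+\sum_t\|g_t^i\|^2)$. Appendix C bounds the gains of each factor separately. Summing over epochs gives, for all $T$ and all $y\in\mathcal B$,
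$$R_T(y)\le5\sum_ir_i\sqrt{\bar\zeta(r_i)\Big(G^2+\sum_t\|g_t^i\|^2\Big)}.$$

## 5 Related work

The factor $\zeta$ comes from Zhang & Sra (2016). Wang et al. (2023) studied online gradient descent on manifolds and proved a lower bound of order $\sqrt T$ with no curvature factor. Roux et al. (2025) point out that unconstrained online analyses often assume bounded iterates without enforcing it. They obtain curvature-free regret on Hadamard manifolds by implicit updates, which use more than one gradient of each loss and so lie outside our model.

The closest work is that of Criscitiello & Boumal (2023). They introduced the nested right triangles on which our adversary in Theorem 2 is built, and showed that the first-order convexity inequality is sharp at any prescribed point. Wu et al. (2026) and Criscitiello (2026) used that geometry to prove that minimizing a single Lipschitz function requires $\Theta(\zeta(r)/\varepsilon^2)$ queries. Their lower bounds are harder to obtain in that one function must explain all the answers. They determine the order of the complexity, but not its constant or the optimal schedule. Here we optimize the angles of the triangles and prove an exactly matching upper bound.

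In Euclidean space, Abernethy et al. (2008) found the exact value $r(\sum_tG_t^2)^{1/2}$, which is the flat limit of (6). The preprint arXiv:2612.44646 studies uniqueness of optimal Euclidean step sizes. Orabona & Pál (2018) showed that mirror descent with decreasing step sizes can fail on unbounded Euclidean domains. Their obstruction disappears for a constant step size tuned to the horizon, whereas ours persists.

## 6 Conclusion

We have determined exactly how far dimension-free regret bounds of the kind proved by BG can be improved by deterministic first-order learners. Reaching the limit requires giving up monotone step sizes. The exact value in a fixed dimension remains open. Hyperbolic embeddings are commonly trained with an initial phase at a reduced learning rate (Nickel & Kiela, 2017). Our results do not cover those non-convex problems, and it would be interesting to know whether the two phenomena are related.

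## References

- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.
- H. Bauschke, J. Borwein. Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, 2001.
- G. Bécigneul, O.-E. Ganea. Riemannian adaptive optimization methods. *ICLR*, 2019. arXiv:1810.00760.
- J. Cheeger, D. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.
- C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
- C. Criscitiello, N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*, 2023. arXiv:2306.02959.
- M. Nickel, D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.
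- F. Orabona, D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- C. Roux, D. Martínez-Rubio, S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.
- X. Wang, Z. Tu, Y. Hong, Y. Wu, G. Shi. Online optimization over Riemannian manifolds. *JMLR*, 2023.
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184, 2026.
- H. Zhang, S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.
- *Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent.* arXiv:2612.44646.

## A Proof of Theorem 1

Write $\rho_t=d(x_t,y)$.

**Upper bounds.** For a constant step size $\eta$, summing Lemma 6 over the rounds gives
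$$R_T(y)\le\frac{r^2}{2\eta}+\frac\eta2\sum_t\zeta(\rho_t)$$
whenever $d(o,y)\le r$. If $D<\infty$, use $\rho_t\le r+D$ and optimize $\eta$. If $D=\infty$, use $\zeta(\rho_t)\le1+r+\eta(t-1)$ and take $\eta=(r/T)^{2/3}$.

For the lower bounds, Lemma 7 shows that it suffices to choose gradients of norm at most 1 with large total gain.

**Cancelling the momentum.** The adversary plays zero losses for the first $T_0=\lceil\sqrt T\rceil$ rounds, and again after its strategy has ended. Put $b=\sum_{t>T_0}\beta_t=o(1)$ and $\mu=(1-b)/(1+b)$. In each remaining, *active*, round it chooses a unit vector $e_t$ and plays
$$g_t=-\frac{\mu e_t+\beta_t\tau_{t-1}}{1-\beta_t}.$$
By induction, $m_t=-\mu e_t$, $\|g_t\|\le1$ and $\|g_t+\mu e_t\|\le2\beta_t$. Hence $x_{t+1}=\Pi_{\mathcal X}(\exp_{x_t}(s_te_t))$, where $s_t=\mu\eta_t$ is non-increasing. With $a_t=\langle e_t,\log_{x_t}y\rangle$, we have
$$\langle-g_t,\log_{x_t}y\rangle\ge\mu a_t-2\beta_t\rho_t. \tag{12}$$
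Until the last paragraph of the proof, "gain" refers to $a_t$. The adversary uses two maneuvers.

**Oscillation at $p\neq y$.** Let $\ell$ be the geodesic through $p$ perpendicular to $[p,y]$. Starting from $p$, choose $e_t$ tangent to $\ell$ and pointing towards $p$. At $p$ itself, choose either direction. If $p=o$, or if the projection is inactive, the iterates stay on $\ell$.

Put $\xi_t=d(x_t,p)$. Then $\xi_t+\xi_{t+1}\ge\min(s_t,D)$. By (2), $\rho_t\ge d(p,y)$ and $a_t=\zeta(\rho_t)\tanh\xi_t\ge0$. Since $\tanh$ is subadditive,
$$a_t+a_{t+1}\ge\zeta(d(p,y))\tanh\min(s_t,D). \tag{13}$$
If all steps are at most $h$, the iterates stay within distance $h$ of $p$.

**Return.** Suppose that the current distance to $y$ is at least $\varrho$, and that all future steps are at most $s>0$. Point $e_t$ towards $y$ for $\lceil\varrho/s\rceil$ rounds. In these rounds $a_t=\rho_t$, and each move has length at most $s$. The total gain is therefore at least
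$$\sum_{0\le k<\varrho/s}(\varrho-ks)\ge\frac{\varrho^2}{2s}. \tag{14}$$

**The strategy.** Take parameters $0<\theta\le h\le1$ and $r+h\le L\le r+D-2h$, and positive even integers $N,N'$. Let $z$ be the point on the ray from $y$ through $o$ with $d(y,z)=L$. Then $d(o,z)\le D-2h$.

*Phase 0.* Oscillate at $o$, along the geodesic $\ell_0$, until a step $s_t\le h$ has been taken. If this does not happen within $N$ rounds, stop. By (13), the gain is then at least
$$K_1=\tfrac N2\tanh h.$$
Otherwise the gain so far is nonnegative, and all future steps are at most $h$. If the current distance to $y$ exceeds $L$, perform a return with $\varrho=L$ and $s=h$, and stop. This gains at least
$$K_2=\frac{L^2}{2h}.$$

*Phase 1.* Otherwise, point $e_t$ towards $z$ until the iterate is within distance $h$ of $z$, or until a step $s_t\le\theta$ has been taken. The iterates move along a segment from a point of $\ell_0$ to $z$. By convexity, this segment lies in $\mathcal X$, in the ball of radius $L$ about $y$, and in the closed half-plane bounded by $\ell_0$ that does not contain $y$. So the projection is inactive, $r\le\rho_t\le L$, and the phase lasts at most $2L/\theta+1$ rounds.

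In nonpositive curvature, $\rho_{t+1}^2\ge\rho_t^2-2s_ta_t$. Thus $a_t\ge(w_t-w_{t+1})/(2s_t)$ for $s_t>0$, where $w_t=\rho_t^2-r^2\ge0$. Since $1/s_t$ is non-decreasing, summation by parts gives
$$\sum_{t<k,\ t\text{ in Phase 1}}a_t\ge-\frac{\rho_k^2-r^2}{2s} \tag{15}$$
whenever $s>0$ and all the steps in this sum are at least $s$.

Suppose that the phase ends because $s_k\le\theta$. Perform a return with $s=\theta$ and $\varrho=\rho_{k+1}$, and stop. We have $a_k\ge-L$ and $\rho_{k+1}^2\ge\rho_k^2-2L\theta$. By (14) and (15), the gain after Phase 0 is at least
$$K_3=\frac{r^2}{2\theta}-2L.$$

*Phase 2.* Otherwise, Phase 1 has reached a point $p=x_k$ within distance $h$ of $z$, using only steps larger than $\theta$. Oscillate at $p$ for $N'$ rounds. All points involved are within distance $2h$ of $z$, so the projection is inactive.

Let $s\le h$ be the maximum of $\theta$ and the last step of this phase. Perform a return with this $s$ and with $\varrho=\rho_k$, and stop. All steps of Phase 1 were at least $s$. By (14) and (15), Phase 1 and the return together gain at least $r^2/(2s)$.

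If $s=\theta$, this is at least $K_3$. If $s>\theta$, all steps of Phase 2 were at least $s$. Using (13) and $\tanh s\ge s\tanh(h)/h$, the gain after Phase 0 is then at least
$$\frac{r^2}{2s}+\frac{N'}2\zeta(L-h)\frac{\tanh h}{h}\,s\ \ge\ K_4:=r\sqrt{N'\zeta(L-h)\frac{\tanh h}{h}}.$$

In every case the strategy uses at most $N+N'+3L/\theta+2$ rounds. Its total gain $A=\sum_ta_t$ is at least one of $K_1,\dots,K_4$.

**Choice of parameters.** If $D<\infty$, take
$$h=T^{-1/8},\qquad\theta=T^{-3/4},\qquad L=r+D-2h,\qquad N=2\lceil T^{3/4}\rceil,$$
and take $N'=(1-o(1))T$ as large as the horizon allows. On $\ell_0\cap\mathcal X$ we have $\cosh\rho_t\le\cosh r\cosh D<\cosh L$ for large $T$, so the case leading to $K_2$ does not occur. Both $K_1$ and $K_3$ are $\omega(\sqrt T)$, and $K_4=(1-o(1))r\sqrt{\zeta(r+D)T}$.

If $D=\infty$, take
$$h=\tfrac18,\qquad L=\tfrac14r^{2/3}T^{1/3},\qquad\theta=15L/T,\qquad N=2\lfloor T/8\rfloor,\qquad N'=2\lfloor T/4\rfloor.$$
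Including the initial wait, this uses at most $(0.95+o(1))T$ rounds. The term $K_1$ is linear in $T$. In units of $r^{4/3}T^{2/3}$, we have $K_2=\frac14$, $K_3=\frac2{15}-o(1)$, and $K_4\ge\frac13$ for large $T$.

**The momentum error.** For large $T$ all the $K_j$ are positive, so $A$ is at least the gain of Phase 0. We claim that $\rho_t\le L+1+2A$ in every active round.

- In Phase 0, either $\xi_t\le1$ and $\rho_t\le r+1$, or $\rho_t\le a_t/\tanh1\le2A$.
- In a return directly after Phase 0, $\rho_t=a_t\le A$.
- In all other active rounds, $\rho_t\le L+1$.

Summing (12) therefore gives
$$\sum_t\langle-g_t,\log_{x_t}y\rangle\ge(\mu-4b)A-2b(L+1)=(1-o(1))A.$$
Since $\frac2{15}>\frac18$, both lower bounds follow. ∎

## B Proof of Theorem 2

By (4), the upper bound can be proved on one factor at a time. For $s>0$ and $u,w\ge0$, define
$$\Gamma_s(u,w)=\frac{C(u)\cosh s-C(w)}{S(u)\sinh s},\qquad\text{and, for }w\le u,\qquad\gamma(u,w)=\frac{\sqrt{C(u)^2-C(w)^2}}{S(u)}.$$
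With $u_t=\rho_t^2$, the objective in (6) is $\sum_tG_t\gamma(u_t,u_{t+1})$. The identity
$$(a\cosh s-b)^2-(a^2-b^2)\sinh^2s=(a-b\cosh s)^2$$
shows that $\Gamma_s\ge\gamma$ for $w\le u$. Equality holds when $\cosh s=C(u)/C(w)$, and the common value is then $Z(u)\tanh s$. At such a point, differentiation using (3) gives
$$\partial_u\Gamma_s=\frac{1+2Z'(u)\sinh^2s}{\sinh2s}>0,\qquad\partial_w\Gamma_s=-\frac{Z(u)}{Z(w)\sinh2s}<0. \tag{16}$$

**The maximizer.** Let $u^*$ be the chosen maximizer. We first show that it is strictly decreasing. Otherwise some term of the objective vanishes. Since $V>0$, a vanishing term is adjacent to a positive one, and the two share a variable $u_j$ with $2\le j\le T$. Move $u_j$ by $\varepsilon$ so as to separate it from its equal neighbor. The vanishing term grows by order $\sqrt\varepsilon$, while the positive term changes by $O(\varepsilon)$. This contradicts maximality.

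Thus $u_1^*>\dots>u_{T+1}^*$, and every $s_t$ is positive. Also $u_{T+1}^*=0$, because $\gamma$ decreases in its second argument.

**Part 1.** By Lemma 5, the function
$$\Phi(u)=\sum_{t=1}^TG_t\Gamma_{s_t}(u_t,u_{t+1})$$
is concave on $[0,\infty)^{T+1}$. Near $u^*$, it dominates the objective of (6), and it equals $V$ at $u^*$. The two functions therefore have the same partial derivatives at $u^*$ in the interior variables $u_2,\dots,u_T$, and these derivatives vanish by maximality.

By (16), $\partial_1\Phi(u^*)>0$ and $\partial_{T+1}\Phi(u^*)<0$. Recall that $u_1^*=r^2$ and $u_{T+1}^*=0$. Concavity now gives $\Phi(u)\le V$ for every $u\in[0,\infty)^{T+1}$ with $u_1\le r^2$.

By Lemma 4, the total gain against (8) is at most $\Phi$ evaluated at $u_t=d(x_t,y)^2$. This proves Part 1.

**Part 2.** We use the nested spheres of Criscitiello & Boumal (2023), with radii $\rho_t=\sqrt{u_t^*}$. Work in the hyperboloid model of $\mathbb H^d$, $d\ge T$, with Lorentz form $\langle\cdot,\cdot\rangle_{\mathcal L}$.

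The adversary maintains a point $p_t$ and a subspace $E_t\subset T_{p_t}\mathbb H^d$ of dimension $d-t+1$. Initially $p_1=o$ and $E_1=T_o\mathbb H^d$. Its candidate comparators form the sphere
$$Y_t=\{\cosh\rho_t\,p_t+\sinh\rho_t\,v:\ v\in E_t,\ \|v\|=1\},$$
with $Y_{T+1}=\{p_{T+1}\}$.

Given $x_t$, choose a unit vector $e\in E_t$ such that the Lorentz-orthogonal projection of $x_t$ onto $E_t$ is $-\omega e$, with $\omega\ge0$. Set
$$p_{t+1}=\cosh s_t\,p_t+\sinh s_t\,e,\qquad E_{t+1}=E_t\cap e^\perp.$$
By (7), $Y_{t+1}\subset Y_t$. The distance $b_t=d(x_t,p_{t+1})$ satisfies
$$\cosh b_t=-\langle x_t,p_{t+1}\rangle_{\mathcal L}=\cosh s_t\cosh d(x_t,p_t)+\omega\sinh s_t.$$
So $b_t\ge s_t$, with strict inequality unless $x_t=p_t$. The adversary chooses $g_t$ of norm $G_t$ such that $-g_t$ points to $p_{t+1}$.

The subspace $E_{t+1}$ is orthogonal to both $x_t$ and $p_{t+1}$. Hence, for every $y\in Y_{t+1}$, the triangle $x_t,p_{t+1},y$ has a right angle at $p_{t+1}$, or else $y=p_{t+1}$. In both cases (2) gives $d(x_t,y)\ge\rho_t$ and
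$$\langle-g_t,\log_{x_t}y\rangle=G_t\zeta(d(x_t,y))\tanh b_t\ge G_t\zeta(\rho_t)\tanh s_t=G_t\gamma(u_t^*,u_{t+1}^*).$$

The point $y=p_{T+1}$ lies in every $Y_t$. It is therefore at distance $r$ from $o$, and the total gain against it is at least $V$. The gain is strictly larger unless $x_t=p_t$ for all $t\le T$. In that case $p_{t+1}=\exp_{x_t}(-\eta_tg_t)$, so the learner's points are the iterates (8).

On a product, run this adversary on all factors at once and report the loss value 0 in every round. Once $y$ is determined, realize each gradient by Lemma 7 and sum the resulting losses over the factors. The learner is deterministic, so it makes the same moves on this fixed sequence of losses. Letting the error in Lemma 7 tend to zero proves Part 2.

**Part 3.** Suppose that $G_t$ is constant, and fix $t<T$. Write $Z_t=Z(u_t^*)$ and $k=Z'(u_{t+1}^*)\in(0,\frac13]$. The function
$$\psi(s)=\frac{1+2k\sinh^2s}{\sinh2s}=\tfrac12\big(\coth s-(1-2k)\tanh s\big)$$
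is strictly decreasing. By (16), the equation $\partial_{t+1}\Phi(u^*)=0$ reads
$$\psi(s_{t+1})=\frac{Z_t}{Z_{t+1}\sinh2s_t}.$$
The function $C^2$ is convex with derivative $CS$. Together with (7), this gives $u_t^*-u_{t+1}^*\le Z_{t+1}\sinh^2s_t$. Concavity of $Z$ then yields $Z_t/Z_{t+1}\le1+k\sinh^2s_t$. Hence $\psi(s_{t+1})<\psi(s_t)$, so $s_{t+1}>s_t$. ∎

## C Proof of Theorem 3

Work on one factor. Put $u_t=d(x_t,y)^2$ and $U_t=U(q_{t-1})$. We claim that
$$\langle-g_t,\log_{x_t}y\rangle\le\lambda\|g_t\|^2+\frac{Z(U_t)(u_t-U_t)-Z(U_{t+1})(u_{t+1}-U_{t+1})}{2\lambda}. \tag{17}$$
This is trivial if $g_t=0$, so let $\Delta=\|g_t\|^2>0$.

Let $\bar w$ be the squared length of the third side of the comparison hinge in $\mathbb H^2$. By (1), $\bar w\ge u_{t+1}$. Since $Z(\min(u,w))\le\bar Z(u,w)$, Lemma 6 bounds the gain by $F(u_t,\bar w)$, where
$$F(u,w)=\frac{u-w}{2\eta_t}+\frac{\eta_t\Delta}2\bar Z(u,w).$$
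The function $F$ is concave because $Z$ is. For $u>w$, the AM–GM inequality gives
$$F(u,w)\ge\sqrt{\Delta\,(\Psi(u)-\Psi(w))}.$$
We have $(U_t-U_{t+1})\bar Z(U_t,U_{t+1})=\lambda^2\Delta$, so by (9) equality holds at $(U_t,U_{t+1})$. At that point the two sides share the value $\lambda\Delta$ and the gradient $(Z(U_t),-Z(U_{t+1}))/(2\lambda)$. Bounding $F$ by its tangent plane and using $\bar w\ge u_{t+1}$ proves (17).

Summing (17), the total gain is at most
$$\lambda q_T+\frac{\zeta(r)(u_1-r^2)}{2\lambda}+\frac{U_{T+1}Z(U_{T+1})}{2\lambda}.$$
As $Z$ is concave and positive, $uZ(u)\le2\Psi(u)$. The last term is therefore at most $\lambda(Q-q_T)$. Since $\lambda Q=r\sqrt{\bar\zeta(r)Q}$, this proves (10).

For (11), note that
$$\gamma(u,w)^2=\int_w^uZ(v)\frac{S(v)^2}{S(u)^2}\,dv.$$
By (3), it follows that
$$e^{-(u-w)/3}\big(\Psi(u)-\Psi(w)\big)\le\gamma(u,w)^2\le\Psi(u)-\Psi(w).$$
The right inequality and Cauchy–Schwarz give $V\le\sqrt{Q\Psi(r^2)}$.

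For the lower bound, evaluate (6) at $\rho_t^2=U(\sum_{k<t}G_k^2)$. The $t$-th decrement of $\Psi$ is $\lambda^2G_t^2$, and $\rho_t^2-\rho_{t+1}^2\le\lambda^2G_t^2$ because $Z\ge1$. The $t$-th term of (6) is thus at least $\lambda G_t^2e^{-\lambda^2G_t^2/6}$, which proves (11).

Finally, take $G_t^2=Q/T$ and let $T\to\infty$ in Theorem 2. This shows that the constant in (10) is optimal. ∎

## D Useful lemmas

**Lemma 4 (One step).** *In a complete manifold of curvature at least $-1$, let $\|g\|\le G$, $s>0$ and $x'=\exp_x(-sg/G)$. Then*
$$\langle-g,\log_xy\rangle\le G\,\Gamma_s\big(d(x,y)^2,d(x',y)^2\big).$$

*Proof.* Let $\nu=\|g\|/G$ and $c=d(x,y)$. Let $A$ be the angle between $-g$ and $\log_xy$, chosen arbitrarily if either vector vanishes. By (1),
$$\cosh d(x',y)\le a_-e^{\nu s}+a_+e^{-\nu s},\qquad a_\pm=\tfrac12(\cosh c\pm\sinh c\cos A)\ge0.$$
Convexity of the exponential gives $e^{\pm\nu s}\le\cosh s\pm\nu\sinh s$. Hence
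$$\cosh d(x',y)\le\cosh c\cosh s-\nu\sinh c\sinh s\cos A,$$
which rearranges to the claim. ∎

**Lemma 5 (Joint concavity).** *For each $s>0$, the function $\Gamma_s$ is concave on $[0,\infty)^2$.*

*Proof.* We have
$$\Gamma_s(u,w)=\tanh(s/2)\,Z(u)-\frac{H(u,w)}{2\sinh s},\qquad H(u,w)=\frac{C(w)-C(u)}{C'(u)}.$$
It suffices to show that $H$ is convex. The argument parallels the criterion of Bauschke & Borwein (2001) for Bregman distances.

Let $m=C'/C''=1/\sigma_1$, where $\sigma_k(u)=\sum_j(u+j^2\pi^2)^{-k}$. By Cauchy–Schwarz,
$$m''=\frac{2(\sigma_2^2-\sigma_1\sigma_3)}{\sigma_1^3}\le0.$$
Differentiating $H$ gives
$$H_{uu}=\frac{(1+m'(u))H+m(u)}{m(u)^2},\qquad H_{uw}=-\frac{C'(w)}{m(u)C'(u)},\qquad H_{ww}=\frac{C'(w)}{m(w)C'(u)}>0.$$
The Hessian determinant is the positive number $C'(w)/\big(m(u)^2m(w)C'(u)^2\big)$ times
$$(1+m'(u))\big(C(w)-C(u)\big)+m(u)C'(u)-m(w)C'(w)=\int_u^w\big(m'(u)-m'(v)\big)C'(v)\,dv.$$
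Here we used $(mC')'=(1+m')C'$. Since $m'$ is non-increasing, the integral is nonnegative for either order of $u$ and $w$. ∎

The next lemma sharpens the cosine inequality of Zhang & Sra (2016), which has $\zeta(c)$ in place of $\zeta(\min(a,c))$.

**Lemma 6 (Cosine inequality).** *In a triangle of $\mathbb H^2$ with sides $a,b,c$ and angle $A$ between $b$ and $c$,*
$$a^2\le c^2-2bc\cos A+\zeta(\min(a,c))\,b^2.$$

*Proof.* Let $y$ be the vertex opposite the side $b$. Let $h\le\min(a,c)$ be its distance to the complete geodesic containing that side. If $h=0$, the Euclidean law of cosines holds and the claim follows.

Otherwise, the distance from $y$ along this geodesic satisfies $\cosh\rho(\tau)=\cosh h\cosh(\tau-\tau_0)$. Consequently
$$(\rho^2/2)''=1+(\zeta(\rho)-1)(1-\rho'^2)=1+\frac{\zeta(\rho)-1}{\sinh^2\rho}\sinh^2h.$$
With $u=\rho^2$, the fraction equals $\frac{Z(u)-1}{u}S(u)^{-2}$, which is decreasing by (3). As $\rho\ge h$, we obtain $(\rho^2/2)''\le\zeta(h)$. Integrating twice proves the claim. ∎

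The last lemma is a smooth version, with the optimal Lipschitz constant, of Proposition 35 of Criscitiello & Boumal (2023). Infimal convolution with the distance is also used by Wu et al. (2026).

**Lemma 7 (Realizing a gain).** *Let $x,y\in\mathbb H^d$, $g\in T_x\mathbb H^d$ and $\varepsilon>0$. There is a differentiable, geodesically convex, $\|g\|$-Lipschitz function $f$ such that*
$$f(x)=0,\qquad\operatorname{grad}f(x)=g,\qquad f(x)-f(y)\ge\langle-g,\log_xy\rangle-\varepsilon.$$

*Proof.* Assume $G=\|g\|>0$, since otherwise $f=0$ works. For $\sigma>0$, put $x'=\exp_x(-\sigma g)$ and $g'=\sigma^{-1}\log_{x'}x$, so that $\|g'\|=G$.

Let $\ell$ be a complete geodesic through $x'$ and $y$. Orient it so that its unit tangent $e$ at $x'$ satisfies $a=\langle g',e\rangle\ge0$. Choose $p\in\ell$ strictly before both $x'$ and $y$. The function
$$f_0=a\big(d(\cdot,p)-d(x',p)\big)+\|g'-ae\|\,d(\cdot,\ell)$$
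is convex and has subgradient $g'$ at $x'$. Thus $f_0(w)\ge\langle g',\log_{x'}w\rangle$ for all $w$, with equality on the segment $[x',y]$.

Next set $f_1(z)=\inf_w\{f_0(w)+G\,d(z,w)\}$. Since $\log_{x'}$ is 1-Lipschitz,
$$\langle g',\log_{x'}z\rangle\le f_1(z)\le f_0(z).$$
The function $f_1$ is $G$-Lipschitz, and it is convex because the distance is jointly convex.

Its Moreau envelope $f_2(z)=\min_w\{f_1(w)+d(z,w)^2/(2\sigma)\}$ is convex, $G$-Lipschitz and differentiable (Criscitiello & Boumal, 2023, Lemma 10). For any $w$, writing $v=\log_{x'}w$, we have
$$f_1(w)+\frac{d(x,w)^2}{2\sigma}\ge\langle g',v\rangle+\frac{\|v-\sigma g'\|^2}{2\sigma}\ge\frac{\sigma G^2}2,$$
with equality at $w=x'$. So $d(\cdot,x')^2/(2\sigma)$ touches $f_2$ from above at $x$. It follows that $\operatorname{grad}f_2(x)=g$ and $f_2(x)\ge0$.

Finally, $f_2(y)\le f_0(y)=\langle g',\log_{x'}y\rangle$, and the right side tends to $\langle g,\log_xy\rangle$ as $\sigma\to0$. Take $f=f_2-f_2(x)$ with $\sigma$ small enough. ∎
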